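# Two Frames versus Three: A Context-Length Threshold for Object Retention in Latent World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Contact-force prediction (ConTent) comes with a guarantee that the manipulated object stays in the latent of a world model whose predictor reads one frame. Images do not show velocity, however, so predictors read several frames, while the planner still compares single-frame latents. We determine how much context the guarantee survives, for measurable encoders in stationary, deterministic, second-order worlds.

*With two frames it survives, at a square-root rate.* Suppose the data contain a fixed share of slow motion within each of $N$ cells covering the board. Then a two-frame decoding error $\varepsilon$ forces a single-frame error $O(\sqrt{N\varepsilon})$, both given the arm, and this rate is optimal.

*With three frames it fails in every nondegenerate world.* Some encoder is exactly Gaussian, keeps the arm, and has zero three-frame loss for the next latent and for every auxiliary target. Yet, given the arm, its latent is independent of which zone of a prescribed finite partition contains the object.

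Finite capacity turns this possibility into a trade-off. In regular worlds with $d$-dimensional positions and $M$ latent symbols, the one-frame resolution $r$ and the three-frame resolution $\ell\le r$ have the optimal frontier $r\ell^2\asymp M^{-3/d}$.

## 1 Introduction

A latent world model uses its encoder in two ways. The predictor reads a window of latents, and the planner measures the distance to the latent of one goal image (Maes et al., 2026). Training therefore rewards information held anywhere in the window, whereas planning needs it in a single frame.

ConTent (Anonymous, 2026) shows that latent prediction with a Gaussian regulariser (Balestriero & LeCun, 2025) may discard a manipulated object, and that predicting the contact force restores it. Its retention theorem concerns a one-frame predictor, as do the representation bounds of Gelada et al. (2019). Its architecture reads a history, and its Remark 1 notes that the proof then places the object only in that history. Results on self-predictive history representations also concern the history as a whole (Ni et al., 2024).

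The history cannot simply be removed. Zhang et al. (2026) prove that a single-frame latent cannot identify velocity, and report that the official LeWorldModel configuration reads three frames. These results leave open whether a single frame must keep the *position*.

Delay embedding suggests that it need not, since enough values of a typical observable determine the state (Takens, 1981; Barański et al., 2020). Similarly, ergodic theory constructs generators with prescribed marginals (Grillenberger & Krengel, 1976). Those theorems do not say when a short window forces the observable itself to be informative. Nor do they provide an exact minimiser that hides the object in a controlled world with discontinuous contacts.

This paper makes three contributions.

1. For data containing slow motion, we extend the ConTent guarantee to two-frame predictors and find its optimal rate (Theorems 1 and 4).
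2. We show that, in every nondegenerate second-order world, no auxiliary target extends it to a loss charged only at three or more frames (Theorem 2).
3. For regular worlds and a finite codebook, we show that every encoder with near-optimal three-frame resolution has a single-frame error bounded away from zero, however large the codebook is (Theorem 3).

## 2 Preliminaries

The data form a stationary process of states and actions $(x_t,a_t)$. A frame shows the *configuration* $q_t=(u_t,b_t)$, a function of $x_t$ consisting of the arm configuration $u_t$ and the object position $b_t\in\mathcal B:=[-\frac12,\frac12)^d$. We write $\mu$ for the law of $q_t$ and $\mu_u$ for the law of $b_t$ given $u_t=u$. All spaces are standard Borel and all maps are Borel.

An encoder produces $z_t=h(q_t)\in\mathbb R^m$. It *keeps the arm* if $u_t$ is almost surely a function of $z_t$. The *context of length $H$* is

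$$c_t^H:=(z_{t-H+1:t},\;u_{t-H+1:t},\;a_{t-H+1:t-1}).$$

The arm entries are redundant when $h$ keeps the arm, which the zero-loss theorem of ConTent also assumes. With $\mathcal V(X\mid Y):=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$, define

$$\mathsf{err}_H(h):=\mathcal V(b_t\mid c_t^H).$$

For an encoder that keeps the arm, $\mathsf{err}_1$ is the error $\mathsf{err}_\Delta$ of ConTent for the object position.

An *auxiliary target* is a square-integrable $\tau_t^*=\mathsf{aux}(x_t,a_t)$, such as the contact force. The objective with the best $H$-frame predictor and head is

$$\mathcal L_H(h):=\underbrace{\mathcal V(z_{t+1}\mid c_t^H,a_t)}_{\text{prediction}}+\lambda\underbrace{S(\mathsf{law}\,z_t)}_{\text{regulariser}}+w\underbrace{\mathcal V(\tau_t^*\mid c_t^H,a_t)}_{\text{auxiliary}},\tag{1}$$

where $\lambda,w>0$ and $S\ge0$ vanishes at $\mathcal N(0,I_m)$.

## 3 Analysis

We state the results here and prove them in Appendix A. Write $\xi:=(u_{0:2},a_{0:1})$ for the arm configurations and actions of a three-frame window.

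**Assumption 1: A nondegenerate second-order world**

(i) **Determinism.** $x_{t+1}=F(x_t,a_t)$.

(ii) **Second order.** $x_t$ is a function of $(q_{t-1},a_{t-1},q_t)$.

(iii) **Motion.** The laws $\mu_u$ have no atoms, and $q_0,q_1,q_2$ are almost surely distinct.

(iv) **The middle position matters.** Almost surely $(\xi,b_0,b_1,b_2)$ lies in a Borel set $\mathcal W$ in which each $(\xi,b_0,b_2)$ has at most countably many completions $b_1$.

Free rolling satisfies (iv), because $b_2-2b_1+b_0$ is constant. Nothing is assumed about continuity or about the policy.

**What two frames force.** The positive result needs data in which the scene sometimes moves slowly, wherever it is.

**Definition 1: Dwelling**

Partition the arm space into countably many blocks, and each set (block) $\times\,\mathcal B$ into at most $N$ cells. Let $\nu_H$ be the following law. Draw a cell according to $\mu$, draw $q_1,\dots,q_H$ independently from $\mu$ conditioned on that cell, and draw $a_{1:H-1}$ from a kernel that reads only $u_{1:H}$. The data *dwell for $H$ frames* with constants $(N,\kappa)$ if, for some such partition and kernel,

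$$\mathsf{law}(q_{1:H},a_{1:H-1})\ \ge\ \kappa\,\nu_H,\qquad\kappa>0.$$

For example, let $a_t=u_{t+1}$, let $\mu$ have a density bounded above and below on a box, and let $(q_0,q_1)$ have a density bounded below near the diagonal. Small cubes then witness dwelling for two frames. This is compatible with determinism because the velocity is hidden.

**Theorem 1: From the context to one frame**

Let any stationary process dwell for $H\ge2$ frames with constants $(N,\kappa)$. Then every encoder satisfies

$$\mathsf{err}_1(h)\le\Big(\frac{(dN)^{H-1}}{\kappa}\,\mathsf{err}_H(h)\Big)^{1/H}.\tag{2}$$

If there are countably many cells and $\nu_H$ is only absolutely continuous with respect to the data law, then $\mathsf{err}_H(h)=0$ still implies $\mathsf{err}_1(h)=0$.

The reason is that all frames share one encoder. If it confuses two places, it also confuses lingering at one with lingering at the other.

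To connect this to the force, we use the two-frame versions of ConTent's observability residual and multi-step loss:

$$\mathsf{risk}^{(T)}:=\mathcal V(b_t\mid u_{t-1:T},a_{t-1:T},\tau^*_{t:T}),\qquad \mathcal L^{*(T)}(h):=\mathcal V(\tau^*_{t:T}\mid c_t^2,a_{t:T}).$$

**Corollary 1: Retention with a two-frame predictor**

Assume Assumption 1(i), dwelling for two frames, and open-loop actions, $a_{t:T}\perp(x_{t-1},a_{t-1})$.

(i) If $h$ keeps the arm and the prediction and auxiliary terms of $\mathcal L_2(h)$ vanish, then

$$\mathsf{err}_1(h)^2\le\frac{dN}\kappa\,\mathsf{risk}^{(T)}.$$

(ii) Suppose $b_t=\varphi(u_{t-1:t},a_{t-1:T},\tau^*_{t:T})$ outside an event of probability $\delta$, where $\varphi$ is $L_\varphi$-Lipschitz in its last argument. Then every $h$ satisfies

$$\mathsf{err}_1(h)^2\le\frac{dN}\kappa\big(L_\varphi^2\,\mathcal L^{*(T)}(h)+d\delta\big).$$

**What three frames allow.** Three positions obey an equation of motion. The predictor can use that equation as a checksum, to select the true position from a list that one frame leaves unresolved.

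**Theorem 2: No auxiliary target survives a third frame**

Assume Assumption 1. For every $m\ge1$ and every finite Borel partition of $\mathcal B$ into zones, there is an encoder $h$ with the following properties.

(i) It keeps the arm, $z_t\sim\mathcal N(0,I_m)$, and $x_t$ is almost surely a function of $c_t^3$. Hence $\mathcal L_H(h)=0$ for all $H\ge3$ and all auxiliary targets.

(ii) Given $u_t$, the latent $z_t$ is independent of the zone containing $b_t$. If the zones have diameter at most $\eta$, then

$$\mathsf{err}_1(h)\ge\mathcal V(b_t\mid u_t)-\eta^2.$$

(iii) Suppose also that, given $\zeta:=(u_0,a_0,u_1)$, the law of $(b_0,b_1)$ is absolutely continuous with respect to $\mu_{u_0}\otimes\mu_{u_1}$. Then, for any $\eta'>0$, $h$ can be chosen to satisfy in addition

$$\mathsf{err}_2(h)\ge\mathcal V(b_1\mid\zeta)-\eta'.$$

The quantities $\mathcal V(b_t\mid u_t)$ and $\mathcal V(b_1\mid\zeta)$ are the errors of an encoder that never looks at the object. The frames thus act like shares in a threshold scheme (Shamir, 1979), with the restriction that one deterministic map produces every share. Even supervision by the full state at every step does not exclude this encoder.

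**Corollary 2: Planning at chance**

Take the encoder of Theorem 2 for $J$ zones, each of positive $\mu_u$-measure for almost every $u$. Independently of each other and of the start state, draw a uniform goal zone and a goal arm configuration $u$ from its data law. Draw the goal position from $\mu_u$ conditioned on the zone. Then every controller that sees the goal only through its latent ends the episode in the goal zone with probability exactly $1/J$, even if it knows the true state and dynamics.

**Finite capacity breaks the tie.** Faithful encoders also attain zero loss, so Theorem 2 exhibits a tie. Now let $h$ take at most $M$ values. Say that $h$ has *resolution* $(r,\ell)$ if, each with probability at least $0.9$ and in the maximum norm, some decoder of $c_2^1$ finds $b_2$ within $r$ and some decoder of $c_2^3$ finds $(b_1,b_2)$ within $\ell$.

**Assumption 2: A regular world**

(i) Given $\xi$, the pair $(b_1,b_2)$ has a density at most $\Lambda$. The positions $b_0,b_1,b_2$ are almost surely distinct.

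(ii) Almost surely $(\xi,b_{0:2})$ lies in a Borel set $\mathcal W$ with the following property. For every $\xi$ and every dyadic grid on $\mathcal B$, any cubes chosen at two of the three times extend to at most $P$ triples of cubes that meet the section $\mathcal W_\xi$.

**Theorem 3: The optimal trade-off between one frame and three**

Under Assumption 2 there are constants $c,C>0$, depending only on the world, such that:

(i) every encoder with at most $M$ values and resolution $(r,\ell)\in(0,1]^2$ satisfies $r\ell^2\ge cM^{-3/d}$;

(ii) for all $0<\ell\le r\le1$, resolution $(r,\ell)$ is attained with a number of values $M$ satisfying $r\ell^2\le CM^{-3/d}$.

Taking $r=1$ shows that the best three-frame resolution is of order $M^{-3/(2d)}$. By Markov's inequality, every encoder has one-frame resolution $\min\{1,\sqrt{10\,\mathsf{err}_1}\}$. Hence

$$\ell\le A\,M^{-3/(2d)}\quad\Longrightarrow\quad\mathsf{err}_1(h)\ge\frac{c^2}{10A^4}\qquad\text{for every }M.\tag{3}$$

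A plain grid, by comparison, has $\mathsf{err}_1=O(M^{-2/d})$.

With two frames there is no such conflict. A two-frame decoder has at most $M^2$ outputs for each $\xi$, so it needs $M^2\Lambda(2\ell)^{2d}\ge0.9$. The plain grid attains this order with $r=\ell$.

## 4 Example

**A periodic tilted board.** One world exhibits both sides of the threshold. Let $d=2$, let $1/\beta\ge12$ be a multiple of 4, and put $N=\beta^{-2}$. The stick $u_t$ and the ball $b_t$ lie in $\mathcal B$, with addition modulo 1. The velocity $v_t$ lies in $[-\beta,\beta)^2$, with addition modulo $2\beta$. The actions are independent and uniform on $\mathcal B$, and

$$u_{t+1}=a_t,\qquad v_{t+1}=v_t+g+f(b_t-u_t),\qquad b_{t+1}=b_t+v_{t+1}.\tag{4}$$

The tilt is $g\in(0,\beta)^2$. The contact force is $f(e)=\gamma e\,\mathbf 1\{\|e\|<\varrho\}$, with $\gamma>0$ and $0<\varrho<\frac12$. We take $(b_0,v_0)$ uniform and independent of the actions. Wrapping the velocity is an idealisation that gives a speed limit and an explicit stationary law.

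**Proposition 1: The tilt unfolds the board**

This world satisfies Assumptions 1 and 2 and dwells for two frames with constants $(N,\frac14)$. Let $\tau_t^*=f(b_t-u_t)$ and $m=4$.

(i) The minimum of $\mathcal L_2$ is zero, and every minimiser that keeps the arm has $\mathsf{err}_1=0$.

(ii) Let $\Phi$ be the standard normal distribution function. With all operations applied coordinatewise, the encoder

$$h(u,b)=\big(\Phi^{-1}(u+\tfrac12),\ \Phi^{-1}(2|b|)\big)$$

has $\mathcal L_3(h)=0$ and $\mathsf{err}_1(h)=\mathsf{err}_2(h)=\operatorname{tr}\operatorname{Cov}(b_t)$.

The encoder in (ii) folds the board and discards the ball exactly, in the sense of ConTent's Definition 1. The third frame reveals which way the ball accelerates, and hence which side of each fold it is on.

**Theorem 4: The rate is optimal**

In this world, for every $\alpha\in(0,1]$, some encoder with law $\mathcal N(0,I_m)$ keeps the arm and has $\mathsf{err}_1\ge\alpha/128$, although $c_t^2$ determines $x_t$ outside an event of probability at most $9\alpha^2/N$. Consequently, for every $\varepsilon>0$,

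$$\frac1{128}\min\Big\{1,\sqrt{N\varepsilon/18}\Big\}\ \le\ \sup\{\mathsf{err}_1(h):\mathsf{err}_2(h)\le\varepsilon\}\ \le\ \min\big\{1,\sqrt{8N\varepsilon}\big\}.\tag{5}$$

If the velocity is instead redrawn uniformly at every step, the data dwell for $H$ frames with constants $(N,4^{1-H})$, and the same encoder has $\mathsf{err}_H\le2\alpha(9\alpha/N)^{H-1}$. Both exponents in (2) are therefore optimal for every $H$.

Taking $\tau_t^*=b_t$ and $T=t$ shows that the square root in Corollary 1(ii) cannot be replaced by the linear dependence on the loss that ConTent obtains for one frame.

## 5 Discussion

In a nondegenerate second-order world with slow motion, two frames are enough to predict the dynamics, and they are the longest context for which exact prediction of an informative target certifies the single-frame latent. At positive loss the certificate weakens as $N$ grows, that is, as the object moves less between frames.

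This gives a role to the early positions of a training window. LeWorldModel uses a causal mask (Maes et al., 2026). If the prediction and force losses are also charged at the second position, Corollary 1 speaks about those terms, and the encoder of Theorem 2 need not minimise the combined loss. Charging the losses only after a longer warm-up gives up this certificate.

The results concern population quantities, and do not say which encoder gradient descent finds. Theorem 3 ranks encoders by resolution, not by the full objective (1). The encoder of Theorem 2 is only measurable, like those in ConTent's Propositions 2 and 3. Appendix B gives an example with a smooth encoder and a Lipschitz predictor and head, whose latent is approximately Gaussian.

## AI use statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A Proofs

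### A.A Standard facts

- **(F1)** $\mathcal V(X\mid Y)$ is the least mean squared error of a decoder of $Y$. Adjoining to $Y$ a variable that is conditionally independent of $X$ given $Y$ leaves it unchanged.
- **(F2)** $\mathcal V(X\mid Y)=\mathcal V(X\mid Y,Z)+\mathcal V(\mathbb E[X\mid Y,Z]\mid Y)$.
- **(F3)** A standard Borel space with an atomless probability law has a Borel isomorphism $\Psi$ onto $\mathbb R^m$ carrying that law to $\mathcal N(0,I_m)$ (Kechris, 1995, Theorem 17.41). ConTent uses this device in its Proposition 2.

### A.B Proof of Theorem 1

Put $y=(h(q),u)$ and $E:=\mathcal V_{\nu_H}(b_H\mid y_{1:H})$. The error of any decoder under the data law is at least $\kappa$ times its error under $\nu_H$. Under $\nu_H$, the actions can be dropped by (F1). Hence $\mathsf{err}_H\ge\kappa E$.

*Decomposition.* Let $I$ be the cell, ignoring cells of probability zero, and let $\rho$ be the law of $y$. Define

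$$\pi_i=\mathbb P(I=i),\qquad p_i(y)=\mathbb P(I=i\mid y),\qquad m_i(y)=\mathbb E[b\mid I=i,y],$$

$$W=\mathcal V(b\mid y,I),\qquad\alpha_{ij}=\int p_ip_j\,d\rho,\qquad A_{ij}=\int p_ip_j\|m_i-m_j\|^2\,d\rho\le d\,\alpha_{ij}.$$

Under $\nu_H$ the frames are independent given $I$, so (F2) gives

$$\mathsf{err}_1=W+\sum_{i<j}A_{ij},\qquad E=W+\mathcal V_{\nu_H}\big(m_I(y_H)\mid y_{1:H}\big).\tag{6}$$

*Reduction to pairs of cells.* Given all the frames, draw independent labels $I'_k$ with laws $(p_i(y_k))_i$. For $i\ne j$, let $G_{ij}$ be the event that $I=i$ and $I'_1=\dots=I'_H=j$. These events are disjoint. The law of $y_{1:H}$ restricted to $G_{ij}$ is

$$\pi_i^{1-H}\prod_{k=1}^Hp_i(y_k)p_j(y_k)\,\rho(dy_k),$$

and the product is symmetric in $i$ and $j$. For every vector $e$ and all $s,s'>0$,

$$s\|m_i-e\|^2+s'\|m_j-e\|^2\ge\frac{\|m_i-m_j\|^2}{1/s+1/s'}.$$

Apply this with $s=\pi_i^{1-H}$, $s'=\pi_j^{1-H}$ and $e$ the output of any decoder of $y_{1:H}$. Integrating over $G_{ij}\cup G_{ji}$ and summing over pairs gives

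$$E-W\ \ge\ \sum_{i<j}\frac{A_{ij}\,\alpha_{ij}^{H-1}}{\pi_i^{H-1}+\pi_j^{H-1}}\ \ge\ \sum_{i<j}\frac{A_{ij}^H}{\big(d(\pi_i+\pi_j)\big)^{H-1}}.\tag{7}$$

*Summation.* Since $y$ contains $u$, we have $A_{ij}=0$ unless the two cells lie over the same block. Over such pairs, $\sum(\pi_i+\pi_j)\le N$. Hölder's inequality, (6) and (7) now give

$$E\ge W+\phi(\mathsf{err}_1-W),\qquad\phi(s):=s^H/(dN)^{H-1}.$$

We have $\mathsf{err}_1\le d/4$, and $\phi'\le H4^{1-H}\le1$ on $[0,d/4]$. Therefore $E\ge\phi(\mathsf{err}_1)$, which proves (2).

For the last claim, a decoder that is almost surely exact under the data law is almost surely exact under $\nu_H$, so $E=0$. Equations (6) and (7) hold for countably many cells. They give $W=0$, every $A_{ij}=0$, and thus $\mathsf{err}_1=0$. □

### A.C Proof of Corollary 1

The pair $(c_t^2,b_t)$ is a function of $(x_{t-1},a_{t-1})$, so $\mathsf{err}_2=\mathcal V(b_t\mid c_t^2,a_{t:T})$ by (F1).

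(i) This step is ConTent's rollout argument, applied to the context. At every time $s$, both $z_{s+1}$ and $\tau_s^*$ are functions of $(c_s^2,a_s)$. Since $h$ keeps the arm, so is $c_{s+1}^2$. By induction, $(u_{t-1:T},a_{t-1:T},\tau^*_{t:T})$ is a function of $(c_t^2,a_{t:T})$. Hence $\mathsf{err}_2\le\mathsf{risk}^{(T)}$.

(ii) Insert $\mathbb E[\tau^*_{t:T}\mid c_t^2,a_{t:T}]$ into $\varphi$ and project the result onto the closure of $\mathcal B$. The squared error is at most $d$ on the exceptional event. Elsewhere it is at most $L_\varphi^2$ times the squared error in $\tau^*_{t:T}$. Hence $\mathsf{err}_2\le L_\varphi^2\mathcal L^{*(T)}+d\delta$.

Theorem 1 finishes both parts. □

### A.D Proofs of Theorem 2 and Corollary 2

By Assumption 1(i)–(ii), $b_2$ is a function of $(\xi,b_0,b_1)$. Intersect $\mathcal W$ with the graph of this function. Its sections are then countable in both the $b_1$ and the $b_2$ direction.

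*Step 1: digits within a zone.* Let $\Sigma=\{0,1\}^{\mathbb N}$ carry the fair-coin law, and let $\iota(b)$ be the zone of $b$. Call a zone $i$ *admissible* for $u$ if it has positive $\mu_u$-measure, and write $\mu_{u,i}$ for the conditioned law.

Identify $\mathcal B$ with $\mathbb R$ by a Borel isomorphism. Let $s(u,b)\in\Sigma$ be the binary expansion of the distribution function of $\mu_{u,\iota(b)}$ at $b$. Let $R_{u,i}:\Sigma\to\mathcal B$ be the corresponding quantile map, given a fixed value at the endpoints 0 and 1. Both maps are jointly Borel. Because $\mu_{u,i}$ has no atoms:

- $s(u,b)$ has the fair-coin law when $b\sim\mu_{u,i}$;
- $b=R_{u,\iota(b)}(s(u,b))$ almost surely;
- $R_{u,i}$ has finite fibres, since the quantile function is strictly increasing.

*Step 2: the encoder.* We use nested digit scrambling (Owen, 1995), keyed by the zone and the arm. Fix a Borel injection $u\mapsto\hat u\in\Sigma$. A *key* $\omega$ assigns a bit to each triple consisting of a zone and two binary words of equal length. With $i=\iota(b)$ and $s=s(u,b)$, define $y\in\Sigma$ recursively by

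$$y[n]=s[n]\oplus\omega\big(i,\hat u[<n],y[<n]\big),\tag{8}$$

where $[<n]$ denotes the first $n-1$ digits.

For fixed $(\omega,u,i)$, the map $s\mapsto y$ permutes the words of each length. Thus, for every key, $y$ has the fair-coin law and is independent of $(u,\iota(b))$. Put $h(u,b)=\Psi(u,y)$ with $\Psi$ from (F3). This encoder is Gaussian, keeps the arm, and has the independence property in (ii).

That independence gives

$$\mathbb E[b\mid z]-\mathbb E[b\mid u]=\sum_i\mathbb P(\iota=i\mid u)\big(\mathbb E[b\mid z,\iota=i]-\mathbb E[b\mid u,\iota=i]\big).$$

The norm of this vector is at most $\eta$, so (F2) proves the inequality in (ii).

*Step 3: wrong candidates violate the dynamics.* A frame $(u,y)$ has one candidate position in each admissible zone $j$, namely

$$b^j=R_{u,j}(s^j),\qquad s^j[n]=y[n]\oplus\omega\big(j,\hat u[<n],y[<n]\big).$$

The true zone almost surely gives the true position. Fix a data window in $\mathcal W$ that has this property at all three times and has distinct $q_0,q_1,q_2$. Let $i_0,i_1,i_2$ be its zones. Now draw the bits of $\omega$ independently and fairly.

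The three pairs $(u_k,y_k)$ are almost surely distinct. Indeed, suppose $u_k=u_l$ with $k\ne l$. If $i_k=i_l$, the same bijection is applied to two different digit strings. If $i_k\ne i_l$, then $y_k$ and $y_l$ are independent fair-coin sequences. So, almost surely, for some $L$ the event $E_L$ occurs that the three pairs $(\hat u_k,y_k)$ already differ within their first $L$ digits.

Fix admissible zones $(j_0,j_1,j_2)$ and an index $k\in\{1,2\}$ with $j_k\ne i_k$. Put

$$X=s_k^{j_k},\qquad Y=\big(y_0,y_1,y_2,(s_l^{j_l})_{l\ne k}\big).$$

For $n>L$, consider the map on $E_L$ that flips the key bit with index $(j_k,\hat u_k[<n],y_k[<n])$. The computation of $Y$ never reads this bit: frames $l\ne k$ use different pairs of words, and $y_k$ uses only the zone $i_k$. The map therefore fixes $Y$ and changes exactly the $n$-th digit of $X$. It preserves the law of the key, because it flips one fixed bit on each of the finitely many invariant subsets of $E_L$ on which $y_k[<n]$ is constant.

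The event $E_L$ is determined by $Y$. On it, the conditional law of $X$ given $Y$ is thus invariant under flipping any digit beyond $L$. This law has no atoms, since one atom would produce infinitely many of equal mass. But the condition

$$(\xi,b_0^{j_0},b_1^{j_1},b_2^{j_2})\in\mathcal W\tag{9}$$

confines $X$ to a countable set determined by $Y$. Hence (9) has probability zero.

*Step 4: decoding.* There are finitely many triples of zones. By Fubini's theorem, some key has the property that, for almost every data window, (9) implies $j_1=i_1$ and $j_2=i_2$. Fix such a key.

The true triple satisfies (9), so choosing the first triple that does recovers $b_1$ and $b_2$. Assumption 1(ii) then recovers $x_2$. Both $z_3$ and $\tau_2^*$ are functions of $(x_2,a_2)$, which proves (i).

*Step 5: two frames.* Let $D$ be the density of the law of $(\zeta,b_0,b_1)$ with respect to $Q=\mathsf{law}(\zeta)\otimes\mu_{u_0}\otimes\mu_{u_1}$. Refine the zones by the dyadic grid of side $2^{-n}$, apply Steps 1–4 to the refinement, and put

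$$D_n=\mathbb E_Q[D\mid\zeta,\iota(b_0),\iota(b_1)].$$

Martingale convergence gives $\|D_n-D\|_{L^1(Q)}\to0$.

Under $Q$, and hence under $D_nQ$, the pair $(y_0,y_1)$ is independent of $(\zeta,\iota(b_0),\iota(b_1))$. The calculation of Step 2 gives, under $D_nQ$,

$$\mathcal V(b_1\mid\zeta,y_0,y_1)\ge\mathcal V(b_1\mid\zeta)-d4^{-n}.$$

Replacing $D_nQ$ by $DQ$ changes each of the two errors by at most $d\|D_n-D\|_{L^1(Q)}$. Taking $n$ large proves (iii). □

*Proof of Corollary 2.* By Step 2, the goal latent is independent of the goal zone. So is the whole controlled trajectory, which is a function of that latent, the start state and independent randomness. Its final zone equals an independent uniform zone with probability $1/J$. □

### A.E Proof of Theorem 3

The trade-off is analogous to that between side and central distortion in multiple-description coding (Ozarow, 1980; Vaishampayan, 1993). Part (ii) uses random binning for correlated sources (Slepian & Wolf, 1973), with one binning shared by all frames.

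(i) At the cost of a factor 2, round $r$ up to a power of two. Let $\hat b(u,z)$ be the one-frame decoder. For a grid cube $Q$ of side $r$, let $\mathcal Z_u(Q)$ be the list of symbols $z$ for which $\hat b(u,z)$ is within $r$ of some point of $Q$. For fixed $u$, each symbol belongs to at most $3^d$ lists.

Given $u_k$, the position $b_k$ has density at most $\Lambda$. Writing $Q_k$ for its cube, we get

$$\mathbb E\,|\mathcal Z_{u_k}(Q_k)|\le\Lambda(3r)^dM.$$

Put $K=10\Lambda(3r)^dM$. By Markov's inequality and a union bound over seven events, the following hold together with probability at least $0.3$:

- $z_k\in\mathcal Z_{u_k}(Q_k)$ for $k=0,1,2$;
- each of these three lists has at most $K$ elements;
- the three-frame decoder succeeds.

For fixed $\xi$, at most $Pr^{-2d}$ triples of cubes meet $\mathcal W_\xi$. So at most $Pr^{-2d}K^3$ triples of symbols occur on this event. Each is decoded to a box of conditional probability at most $\Lambda(2\ell)^{2d}$. Therefore

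$$0.3\le P\Lambda(2\ell)^{2d}r^{-2d}K^3=10^3\,108^d\,P\Lambda^4\,M^3(r\ell^2)^d.$$

(ii) Round $r$ and $\ell$ down to powers of two. Decrease $\ell$ by a further constant factor, so that $b_0,b_1,b_2$ lie in distinct $\ell$-cubes with probability at least $0.95$. Put $n=(r/\ell)^d\ge1$.

Colour the $\ell$-cubes independently and uniformly with $K=\lceil740P\,n^{2/3}\rceil$ colours. The encoder reports the $r$-cube of $b$ and the colour of its $\ell$-cube, so its one-frame resolution is $r$. The three-frame decoder looks for a triple of $\ell$-cubes that meets $\mathcal W_\xi$ and matches the three reports.

Suppose the true cubes are distinct. Classify the false triples that meet $\mathcal W_\xi$ inside the reported $r$-cubes by the number $j$ of their entries that are among the three true cubes.

| $j$ | Number of false triples | Probability that one matches the colours |
|---|---|---|
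| $0$ | at most $Pn^2$ | $K^{-3}$ |
| $1$ | at most $9Pn$ | at most $K^{-2}$ |
| $2$ or $3$ | at most $27P$ | at most $K^{-1}$ |

The counts follow from Assumption 2(ii). For the first two probabilities, condition on the colours of all cubes other than the true ones. A match then prescribes $3-j$ independent true colours. For the last, some entry differs from the true cube at the same time and must have its colour.

A false match thus has probability at most $37P/(740P)=0.05$. Some fixed colouring therefore succeeds with probability at least $0.9$. It uses $M=r^{-d}K=O\big((r\ell^2)^{-d/3}\big)$ symbols. □

### A.F Proof of Proposition 1

*The assumptions.* For fixed $u_t$, the update of $(b_t,v_t)$ is a composition of two shears, so it is a measure-preserving bijection. The process is therefore stationary, and $(b_t,v_t)$ is uniform and independent of the entire stick sequence.

Given that sequence, two consecutive positions have density $N/4$ on the set where their difference, modulo 1, lies in $[-\beta,\beta)^2$. Take one arm block, the $N$ squares of side $\beta$, and the kernel $a_1=u_2$. Under $\nu_2$ the positions have density $N$ on pairs in the same square, so $\kappa=\frac14$.

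Two consecutive positions determine the velocity. Since $\mathbb Z\subset2\beta\mathbb Z$, three positions satisfy

$$b_2-2b_1+b_0\equiv g+f(b_1-u_1)\pmod{2\beta}.\tag{10}$$

Let $\mathcal W$ be the solution set. Each $\mathcal W_\xi$ lies in a uniformly bounded number of affine sets $b_0+b_2-\sigma b_1=\text{const}$, with $\sigma\in\{2,2+\gamma\}$. This gives Assumptions 1(iv) and 2(ii). Consecutive positions are almost surely distinct. The event $b_2=b_0$ is also null, since by (10) it leaves finitely many values of $b_0$ for each $(b_1,u_1)$.

(i) A Gaussian bijective encoding of $q$ has $\mathcal L_2=0$. Given the past, the stick is uniform, so contacts occur independently with a fixed positive probability. On contact the force is almost surely nonzero and, with the stick position, reveals the ball position. Two consecutive contacts reveal the state, and (4) can then be inverted back to time $t$. Hence $\mathsf{risk}^{(T)}\to0$ as $T\to\infty$, and Corollary 1(i) applies.

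(ii) The four arguments of $\Phi^{-1}$ are independent and uniform, so $h$ is Gaussian. Given the stick sequence, the law of two consecutive positions is invariant under negating both. Their conditional mean given the context is therefore zero, which gives the stated errors.

It remains to show that (10) almost surely determines all signs. Suppose a triple obtained by changing signs also satisfies (10). Fix one coordinate, let $\epsilon_0,\epsilon_1,\epsilon_2\in\{\pm1\}$ be its sign changes, and let $\chi,\tilde\chi\in\{0,1\}$ be the true and altered contact indicators. Subtracting $\epsilon_2$ times the true congruence from the altered one shows that, in this coordinate,

$$(\epsilon_0-\epsilon_2)b_0+\big[\epsilon_2(2+\gamma\chi)-\epsilon_1(2+\gamma\tilde\chi)\big]b_1+\gamma(\tilde\chi-\epsilon_2\chi)u_1-(1-\epsilon_2)g$$

belongs to the countable set $2\beta\mathbb Z+\gamma\chi\mathbb Z+\gamma\tilde\chi\mathbb Z$.

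The triple $(b_0,b_1,u_1)$ has a density, so outside a null set its three coefficients must vanish. The first two force $\epsilon_0=\epsilon_1=\epsilon_2$. If this common sign is $-1$, the third forces $\chi=\tilde\chi=0$, and then $2g\in2\beta\mathbb Z$. That contradicts $0<g<\beta$. Three frames therefore determine the state, and $\mathcal L_3(h)=0$. □

### A.G Proof of Theorem 4

Number the squares of side $\beta$ from 1 to $N$. In each, mark $N$ disjoint vertical strips of width $\alpha\beta/N$, at the same offsets in every square. Let $B_{ij}$ be strip $j$ of square $i$. Its area is $\alpha/N^2$.

Call two squares *far* if the cyclic distance between their rows is at least $1/(4\beta)\ge3$. At least half of all ordered pairs are far. For each far pair, identify $B_{ij}$ with $B_{ji}$ by translation. Let $\bar b$ be the representative of $b$ in the lower-numbered square, with $\bar b=b$ at points that are not identified. Put $h(u,b)=\Psi(u,\bar b)$ as in (F3).

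*One frame.* The identified points have total measure at least $\alpha/2$. On them, the posterior is uniform on two points at distance at least $\frac14$, so its variance is at least $\frac1{64}$. Hence $\mathsf{err}_1\ge\alpha/128$.

*Several frames.* Call two squares *neighbours* if they are equal or touch on the torus, so that each has nine neighbours. Consecutive positions lie in neighbouring squares, and far squares have no common neighbour. A candidate sequence that moves between neighbours and is correct at one time is therefore correct at every time.

A wrong candidate can thus exist only if $b_k\in B_{i_kj_k}$ for every $k$, with each $j_{k+1}$ a neighbour of $j_k$. The first position lies in a strip with probability $\alpha$. For fixed $j$, the set $\bigcup_iB_{ij}$ is $\beta$-periodic and has measure $\alpha/N$.

Given $b_1$, the position $b_2$ is uniform on a square of side $2\beta$, so it hits one of the nine relevant sets with probability $9\alpha/N$. Two frames therefore reveal both positions, and with them the state, outside an event of probability at most $9\alpha^2/N$.

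Squared errors are at most 2, so $\mathsf{err}_2\le18\alpha^2/N$. Choosing $\alpha=\min\{1,\sqrt{N\varepsilon/18}\}$ gives the lower bound in (5), and Theorem 1 gives the upper bound.

With redrawn velocities, every new position is uniform on such a square given all earlier ones. The failure probability is then at most $\alpha(9\alpha/N)^{H-1}$. On $H$-tuples within one square, the data have density $(N/4)^{H-1}$ and $\nu_H$ has density $N^{H-1}$, so $\kappa=4^{1-H}$. □

## B Supplementary result

ConTent's Lemma 2 assumes a Lipschitz predictor and head. That assumption does not restore retention with three frames.

**Proposition 2: A smooth example**

There is a smooth stationary world with open-loop actions in which the following holds. For every $m\ge9$, there are smooth encoders that keep the arm, have laws arbitrarily close to $\mathcal N(0,I_m)$ in the weak topology, and discard the ball's coordinate along the slope exactly. For each of them, the next latent and every Lipschitz target are predicted without error by Lipschitz functions of three latents and the action.

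*Proof.* Keep the positions and actions of Section 4 on the torus $\mathbb T^2$, and replace the velocity update by the unwrapped rule

$$v_{t+1}=\tfrac12v_t+(g,0)+f(b_t-u_t),\qquad g=\tfrac1{50}.$$

Here $f$ is smooth, vanishes outside the disc of radius $\frac15$, and satisfies $\|f\|\le\frac32g$. The box $\|v\|_\infty\le\frac1{10}$ is invariant, so the state is a Feller chain on a compact space and has a stationary law. Average that law over simultaneous translations of stick and ball. Then $b_t$ is uniform, and it is independent of $u_t=a_{t-1}$.

The map $\sigma(b^1,b^2)=(-b^1,b^2+\frac12)$ is a measure-preserving involution without fixed points. Its quotient $\mathcal K$ is a Klein bottle. Let $h$ be the quotient map onto $\mathbb T^2\times\mathcal K$ followed by a smooth embedding into $\mathbb R^m$. Then $h$ keeps the arm and $\mathbb E[b^1\mid z]=0$.

By Whitney's theorem, embeddings of a compact 4-manifold are dense among its smooth maps into $\mathbb R^m$ for $m\ge9$ (Hirsch, 1976). Smooth maps approximate the map of (F3) in probability. The law of $z$ can therefore be made arbitrarily close to Gaussian.

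Suppose two different feasible three-frame windows have the same latents. The points $b$ and $\sigma b$ are $\frac12$ apart in the second coordinate, so the speed bound forces the windows to differ by $\sigma$ at all three times. Adding the first coordinates of their velocity equations gives

$$0=2g+f^1(b_1-u_1)+f^1(\sigma b_1-u_1).$$

At most one of the two forces is nonzero, and it has magnitude at most $\frac32g$. This is a contradiction.

Thus $h\times h\times h$ is an immersion that is injective on the compact set of feasible windows, so it has a Lipschitz inverse there. The state is a Lipschitz function of the window. The next latent and every Lipschitz target are therefore Lipschitz functions of the three latents and the action, and they extend coordinatewise to Lipschitz functions on all latents. □
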